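\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{A Short Proof of the Hong--Nance Parametrization of \\ $3 \times 3$ Copositive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong and Nance found a rational map onto the cone of $3 \times 3$ copositive matrices which is injective outside a set of measure zero. We give a short, self-contained proof of their theorem. We observe that the three rational functions in their map are the squared sines of the half-angles of a triangle. Inverting the map then comes down to one monotone equation in one unknown. The proof needs no computer algebra, and it gives injectivity on a larger set than the original one.
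\end{abstract}

\section{Introduction}

A positive semi-definite matrix has a quadratic form which is non-negative everywhere. In many problems only vectors with non-negative coordinates matter, and testing the form on these alone leads to a wider class, which goes back to Motzkin \cite{motzkin}.

\begin{definition}[Copositive Cone]
We write $\mathcal{CF}_n$ for the set of real symmetric $n \times n$ matrices $A$ with $x^\intercal A x \geq 0$ for every $x \in \mathbb{R}^n_{\geq 0}$. Its elements are called \emph{copositive}.
\end{definition}

There are classical tests for membership in $\mathcal{CF}_3$, such as that of Hadeler \cite{hadeler}. By Diananda \cite{diananda}, its elements are the sums of a positive semi-definite matrix and a non-negative symmetric matrix, but this description spends twelve parameters on a six-dimensional set. Hong and Nance \cite{hongnance} gave one with the right number of parameters. To state it, let $\Delta_3 = \{t \in \mathbb{R}^3_{\geq 0} : t_1+t_2+t_3 = 1\}$. Throughout, $(i,j,k)$ stands for any permutation of $(1,2,3)$.

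\begin{definition}[Hong--Nance Map]
For $(s,\lambda,t) = (s_1,s_2,s_3,\lambda,t) \in \mathbb{R}^4_{\geq 0} \times \Delta_3$, let $\Phi(s,\lambda,t)$ be the symmetric matrix with entries
\[
\Phi_{ii} = s_i^2, \qquad \Phi_{ij} = (2s_is_j+\lambda)\,q_k(t) - s_is_j,
\qquad \text{where} \qquad
q_k(t) = \frac{t_k^2(1+t_i)(1+t_j)}{(1-t_it_k)(1-t_jt_k)}.
\]
\end{definition}

Their main theorem says that $\Phi$ maps onto $\mathcal{CF}_3$ and is \emph{almost injective}: it is injective outside the measure-zero set $s_1s_2s_3 = 0$. The only earlier argument for it that we know is theirs. They describe the curved boundary of the unit-diagonal slice of $\mathcal{CF}_3$ by null vectors, and find the admissible null vectors from the signs of minors. They then remove singularities by a change of coordinates, treat the edges of $\Delta_3$ separately, and sweep out the cone in layers indexed by $\lambda$. The hardest step is the bijectivity of the change of coordinates \cite[Lemma 11]{hongnance}. Its injectivity rests on two computer algebra calculations, and in the arXiv text the argument for its surjectivity stops once the equations are set up. This suggests the following problem.

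\begin{problem}
Prove directly, and by hand, that
\begin{enumerate}
\item every value of $\Phi$ is copositive,
\item every matrix in $\mathcal{CF}_3$ is a value of $\Phi$,
\item $\Phi$ is almost injective.
\end{enumerate}
\end{problem}

We solve it by passing to angles, an established tool for copositive matrices \cite{ddgh,hildebrand5}. In particular, Dickinson, D\"ur, Gijben and Hildebrand described the curved boundary by the angles of a triangle \cite[Lemma 4.7]{ddgh}; see also \cite[Lemma 2.10]{hildebrandzeros}. The facts in Section \ref{sec:boundary} are therefore known, and we include their short proofs. What we add is the link between these angles and the functions $q_k$ in Section \ref{sec:matching}, and the resulting inversion of $\Phi$ in Section \ref{sec:solving}, which makes the layers of Hong and Nance explicit. No cited result is used in any proof.

\section{Describing the Curved Boundary by Angles}\label{sec:boundary}

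We start with the usual lower bound on the off-diagonal entries. The diagonal entries $a_{ii} = e_i^\intercal A e_i$ of a copositive matrix are non-negative, so we may take their square roots.

\begin{lemma}\label{lem:bound}
Let $A \in \mathcal{CF}_3$ and $s_i = \sqrt{a_{ii}}$. Then $a_{ij} + s_is_j \geq 0$.
\end{lemma}

\begin{proof}
For $u > s_i$ and $v > s_j$, the vector $x = e_i/u + e_j/v$ gives $0 \leq x^\intercal A x \leq 2 + 2a_{ij}/(uv)$. Thus $a_{ij} + uv \geq 0$. Now let $u \to s_i$ and $v \to s_j$.
\end{proof}

Next we write the off-diagonal entries in terms of angles. For $\alpha \in \mathbb{R}^3_{\geq 0}$ put
\[
G(\alpha) =
\begin{bmatrix}
1 & -\cos 2\alpha_3 & -\cos 2\alpha_2 \\
-\cos 2\alpha_3 & 1 & -\cos 2\alpha_1 \\
-\cos 2\alpha_2 & -\cos 2\alpha_1 & 1
\end{bmatrix},
\qquad \text{so that} \qquad G(\alpha)_{ij} = 2\sin^2\alpha_k - 1.
\]
The half-angles of triangles, including degenerate ones, form the simplex
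\[
T = \{\alpha \in \mathbb{R}^3_{\geq 0} : \alpha_1+\alpha_2+\alpha_3 = \pi/2\}.
\]
This simplex is the threshold at which $G(\alpha)$ becomes copositive.

\begin{lemma}\label{lem:angles}
Let $\alpha \in \mathbb{R}^3_{\geq 0}$. If $\alpha \in T$, then $G(\alpha)$ is positive semi-definite. If $\alpha_1+\alpha_2+\alpha_3 < \pi/2$, then $G(\alpha)$ is not copositive.
\end{lemma}

\begin{proof}
For $\alpha \in T$ we have $-\cos 2\alpha_1 = \cos(2\alpha_2+2\alpha_3)$, and so
\begin{equation}\label{eq:squares}
x^\intercal G(\alpha) x = (x_1 - x_2\cos 2\alpha_3 - x_3\cos 2\alpha_2)^2 + (x_2\sin 2\alpha_3 - x_3\sin 2\alpha_2)^2 \geq 0.
\end{equation}
If the sum is less than $\pi/2$, add the same positive amount to each $\alpha_k$ to reach a point $\beta \in T$. Then $0 \leq \alpha_k < \beta_k < \pi/2$, so the vector $p$ with $p_k = \sin 2\beta_k$ is positive. Since $\sin 2\beta_1 = \sin(2\beta_2+2\beta_3)$, identity \eqref{eq:squares} for $\beta$ gives $p^\intercal G(\beta) p = 0$. Every off-diagonal entry of $G(\alpha)$ is strictly smaller than that of $G(\beta)$. Hence $p^\intercal G(\alpha) p < 0$.
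\end{proof}

\section{Matching $\Delta_3$ with the Angles}\label{sec:matching}

We now come to the main observation. We pair $t \in \Delta_3$ with the triangle whose half-angles have tangents in the ratio
\[
\tan\alpha_1 : \tan\alpha_2 : \tan\alpha_3 \;=\; \frac{t_1}{1-t_1^2} : \frac{t_2}{1-t_2^2} : \frac{t_3}{1-t_3^2}.
\]
Each term involves a single variable, so monotonicity is enough to show that the pairing is bijective.

\begin{lemma}\label{lem:matching}
There is a bijection $t \mapsto \alpha$ from $\Delta_3$ onto $T$ such that $q_k(t) = \sin^2\alpha_k$ for $k = 1,2,3$.
\end{lemma}

\begin{proof}
Pair the vertex $e_k$ of $\Delta_3$ with the vertex $\frac{\pi}{2}e_k$ of $T$. The formula holds there, because $q_k(e_k) = 1$ and $q_i(e_k) = q_j(e_k) = 0$.

The functions $f(u) = u/(1-u^2)$ on $[0,1)$ and $\tan$ on $[0,\pi/2)$ are increasing homeomorphisms onto $[0,\infty)$. Applied coordinatewise, they send the non-vertex points of $\Delta_3$ and of $T$ to vectors $w \geq 0$ with at least two positive coordinates. For any such $w$, as $r$ runs from $0$ to $\infty$, the sums
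\[
\sum_k f^{-1}(rw_k) \qquad \text{and} \qquad \sum_k \arctan(rw_k)
\]
increase strictly and continuously from $0$ to limits which are at least $2$ and at least $\pi$, respectively. So the first equals $1$ exactly once, and the second equals $\pi/2$ exactly once. In other words, the ray through $w$ contains exactly one point $f(t)$ and exactly one point $\tan\alpha$, with $t \in \Delta_3$ and $\alpha \in T$ not vertices. Pairing this $t$ with this $\alpha$ completes the bijection.

For such a pair, the relations $t_i+t_k = 1-t_j$ and $\alpha_i+\alpha_k = \pi/2-\alpha_j$ give
\[
f(t_i)+f(t_k) = \frac{(1-t_j)(1-t_it_k)}{(1-t_i^2)(1-t_k^2)} > 0,
\qquad
\tan\alpha_i+\tan\alpha_k = \frac{\cos\alpha_j}{\cos\alpha_i\cos\alpha_k} > 0.
\]
Since $f(t)$ and $\tan\alpha$ are proportional,
\begin{equation}\label{eq:ratio}
\frac{t_k(1-t_i^2)}{(1-t_j)(1-t_it_k)}
= \frac{f(t_k)}{f(t_i)+f(t_k)}
= \frac{\tan\alpha_k}{\tan\alpha_i+\tan\alpha_k}
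= \frac{\sin\alpha_k\cos\alpha_i}{\cos\alpha_j}.
\end{equation}
Multiplying \eqref{eq:ratio} by the same identity with $i$ and $j$ exchanged yields $q_k(t) = \sin^2\alpha_k$.
\end{proof}

\section{Solving for $\lambda$ to Parametrize $\mathcal{CF}_3$}\label{sec:solving}

We can now invert $\Phi$. The diagonal of a matrix determines $s$, and each off-diagonal entry gives one angle as a function of $\lambda$. All that remains is to make the three angles add up to $\pi/2$.

\begin{theorem}\label{thm:main}
The image of $\mathbb{R}^4_{\geq 0} \times \Delta_3$ under $\Phi$ is exactly $\mathcal{CF}_3$. If two distinct points have the same image, then both satisfy $s_1s_2s_3 = 0$ and $\lambda = 0$. In particular, $\Phi$ is almost injective.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:matching} we may use $\alpha \in T$ as the parameter in place of $t$. Write $D = \operatorname{diag}(s_1,s_2,s_3)$.

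\medskip\noindent\emph{Copositivity.}
We have $\Phi = DG(\alpha)D + \lambda N$, where $N$ has zero diagonal and $N_{ij} = \sin^2\alpha_k$. The first term is positive semi-definite by Lemma \ref{lem:angles}, and the second has non-negative entries. So the sum is copositive.

\medskip\noindent\emph{The equations.}
Fix $A \in \mathcal{CF}_3$. Any preimage of $A$ has $s_i = \sqrt{a_{ii}}$. With this $s$, put $c_k = 2s_is_j$ and $b_k = a_{ij}+s_is_j$, and note that $b_k \geq 0$ by Lemma \ref{lem:bound}. The preimages of $A$ correspond to the solutions $(\lambda,\alpha) \in \mathbb{R}_{\geq 0} \times T$ of
\begin{equation}\label{eq:system}
(c_k+\lambda)\sin^2\alpha_k = b_k, \qquad k = 1,2,3.
\end{equation}

\medskip\noindent\emph{Surjectivity.}
Let $\lambda_0 = \max\{0,\, b_1-c_1,\, b_2-c_2,\, b_3-c_3\}$. For every $\lambda \geq \lambda_0$, the equations \eqref{eq:system} are satisfied by the angles
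\[
\alpha_k(\lambda) =
\begin{cases}
\arcsin\sqrt{b_k/(c_k+\lambda)} & \text{if } b_k > 0, \\
0 & \text{if } b_k = 0.
\end{cases}
\]
Their sum $\sigma(\lambda)$ is continuous on $[\lambda_0,\infty)$ and tends to $0$ as $\lambda \to \infty$. If $\sigma(\lambda_0) \geq \pi/2$, then $\sigma(\lambda) = \pi/2$ for some $\lambda \geq \lambda_0$, and we have a preimage.

Suppose instead that $\sigma(\lambda_0) < \pi/2$. Then $\lambda_0 = 0$, because $\lambda_0 = b_k - c_k > 0$ would give $\alpha_k(\lambda_0) = \pi/2$. At $\lambda = 0$ the equations \eqref{eq:system} say that $A = DG(\alpha(0))D$. If all $s_i$ were positive, then $G(\alpha(0)) = D^{-1}AD^{-1}$ would be copositive, contrary to Lemma \ref{lem:angles}. Hence some $c_k$ is zero, and at $\lambda = 0$ the $k$th equation does not depend on $\alpha_k$. Increasing that angle until the sum is $\pi/2$ gives a preimage.

\medskip\noindent\emph{Almost injectivity.}
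Let $(\lambda,\alpha)$ and $(\lambda',\alpha')$ be solutions in $\mathbb{R}_{\geq 0} \times T$ with $\lambda \leq \lambda'$. Suppose that $s_1s_2s_3 > 0$ or $\lambda' > 0$. Then every $c_k+\lambda'$ is positive, and
\[
\sin^2\alpha'_k = \frac{c_k+\lambda}{c_k+\lambda'}\,\sin^2\alpha_k \leq \sin^2\alpha_k.
\]
Thus $\alpha'_k \leq \alpha_k$ for all $k$. Both triples have sum $\pi/2$, so $\alpha' = \alpha$. Taking $k$ with $\alpha_k > 0$ in \eqref{eq:system} now gives $\lambda' = \lambda$. Distinct solutions therefore require $s_1s_2s_3 = 0$ and $\lambda = \lambda' = 0$.
\end{proof}

\section{Conclusion}

The theorem of Hong and Nance follows from the two identities \eqref{eq:squares} and \eqref{eq:ratio}, together with monotonicity and the intermediate value theorem. The proof gives slightly more than their statement. When $\lambda = 0$ and $s_i = 0$, the $i$th row of $\Phi$ vanishes. So by Theorem \ref{thm:main}, every matrix in $\mathcal{CF}_3$ without a zero row has exactly one preimage, even if it has zeros on its diagonal.

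Hong and Nance report that they found their coordinates by searching. Lemma \ref{lem:matching} accounts for the resulting formulas: they come from projecting one curved triangle onto another along rays. The function $u/(1-u^2)$ makes the denominators $1-t_i$ and $1-t_j$ cancel when the two copies of \eqref{eq:ratio} are multiplied, which is why $q_k$ has no singularity at the vertices.

Our argument relies on the curved boundary being cut out by one linear equation in three angles, and it does not settle the question about larger matrices raised in \cite{hongnance}. A concrete form of the next case is the following.

\begin{question}
Is there a rational map, defined on a product of an orthant and simplices, which is onto $\mathcal{CF}_4$ and almost injective?
\end{question}

\end{document}
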